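# A short proof of consistency for penalised cost estimators of multiple changepoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Eckley and Fearnhead reduced the consistency of penalised cost changepoint estimators to conditions on regions with at most one change. They deduced that the penalty $(2+\epsilon)\log T$ suffices for changes in slope, using explicit orthogonal bases, Gaussian process theory and computer algebra. We prove the reduction in a few lines and give an elementary proof of the change-in-slope theorem, based on Lévy's maximal inequality. The signal and accuracy constants are unchanged, one assumption is removed, and the error probability is smaller.

## 1 Introduction

The theory of estimating changepoints by charging a fixed penalty for each one goes back at least to Yao (1988), who studied changes in a Gaussian mean. Changes in slope are harder, because continuity couples the segments, and most results need a larger penalty. Fearnhead, Maidstone and Letchford (2019) use a sufficiently large multiple of $\log T$, where $T$ is the sample size. In a multivariate setting, Do, Do and McKinley (2026) use a penalty of order $(\log T)^\gamma$ with $\gamma>1$.

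The main result of Zheng, Eckley and Fearnhead (2022), henceforth ZEF, comes in two stages. Their Theorem 2.1 passes from local conditions to global consistency. Their Theorem 3.2 applies it to changes in slope with penalty $(2+\epsilon)\log T$. Nearly all the work lies in the second stage. There they orthogonalise successive kink functions and compute the covariances of interpolating Gaussian processes. They then verify polynomial inequalities by computer, so as to apply a bound of Davies (1977) separately to one, two and three fitted changes. We know of no other proof of this result.

Our first contribution is a condensed proof of the general theorem. The counting argument there is ZEF's.

Our second and main contribution is a different proof of the change-in-slope theorem. We bound the noise on the intervals between fitted changes, ignoring continuity. An arbitrary interval can reduce the cost by about $2\log T$, but an interval with one fixed endpoint can reduce it by much less. If $r$ changes are fitted in a fixed region, only $r-1$ of the resulting intervals lack a fixed endpoint. One maximal inequality therefore handles every $r$.

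Several ingredients are borrowed. Refining a fitted segmentation by fixed points and bounding the noise over all intervals follows Yao (1988) and Yao and Au (1989). The effect of a fixed endpoint goes back to Darling and Erdős (1956). It is used for splines by Shen, Han and Han (2020) and for changes in mean by Verzelen et al. (2023). Grouping design matrices by their determinants is a device of Abbasi-Yadkori, Pál and Szepesvári (2011).

## 2 General Framework

### 2.1 Problem setup

The data $x_1,\dots,x_T$ have true changepoints $0=\tau_0^*<\tau_1^*<\dots<\tau^*_{m^*}<\tau^*_{m^*+1}=T$. A fit consists of changepoints and segment parameters, and its cost is a sum over time points. There may be constraints linking the parameters of neighbouring segments, provided the true parameters satisfy them.

For an interval $S$, let $\mathcal L(S;\tau_{1:k})$ be the least cost on $S$ with changes at $\tau_{1:k}$. As in ZEF, a change at the last index of $S$ does not affect this cost. Let $\mathcal L^*(S)$ be the cost of the true model on $S$. The estimator $(\hat m,\hat\tau_{1:\hat m})$ is any minimiser of
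$$\mathcal L(\{1,\dots,T\};\tau_{1:m})+\beta m .$$

Write $\hat{\mathcal L}(S)$ for the cost that this optimal fit incurs on $S$. For any partition of the time points into intervals, comparison with the true model gives
$$\sum_S\{\hat{\mathcal L}(S)-\mathcal L^*(S)\}+\beta(\hat m-m^*)\le0. \tag{2.1}$$
Both theorems below start from this inequality.

### 2.2 Local region conditions

Choose positive integers $n_j$ such that the windows $\{\tau_j^*-n_j+1,\dots,\tau_j^*+n_j\}$ are disjoint subsets of $\{1,\dots,T\}$. These windows and the intervals left over form at most $2m^*+1$ *regions*. Put $k_S^*=1$ for a window and $k_S^*=0$ for any other region, and define
$$D_S(k)=\min_{\tau_{1:k}\subset S}\mathcal L(S;\tau_{1:k})-\mathcal L^*(S)+\beta(k-k_S^*).$$

**Condition 2.1.** There are $a,b>0$ and $p_1,\dots,p_5$ with the following properties.

(i) If $k_S^*=0$, then
$$\mathbb P\Big(\min_{k\ge1}D_S(k)\le a\Big)\le p_1,\qquad \mathbb P\big(D_S(0)\le-b\big)\le p_2 .$$

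(ii) If $k_S^*=1$, then
$$\mathbb P\Big(\min_{k\ge2}D_S(k)\le a\Big)\le p_3,\qquad \mathbb P\big(D_S(1)\le-b\big)\le p_4,\qquad \mathbb P\big(D_S(0)\le a\big)\le p_5 .$$

These are ZEF's Conditions 2.1 and 2.2 in the form their proof uses. They index the bounds by region length, and then use the following values for all regions:

- $a=a(\beta,T)$ and $b=b(\beta,T)$;
- $p_i=p_i(\beta,T)$ for $i=1,2$, and $p_i=p_i(\beta,\max_jn_j)$ for $i=3,4$;
- $p_5=p_5(\mathcal S,\beta+a)$, where $\mathcal S$ is their minimum signal strength.

Their lower bound on $\beta$ serves only to make these bounds applicable.

### 2.3 Global changepoint consistency

**Theorem 2.1.** *Under Condition 2.1, if $a>2m^*b$, then*
$$\mathbb P\big(\hat m=m^*,\ |\hat\tau_j-\tau_j^*|\le n_j\text{ for all }j\big)\ge1-(m^*+1)(p_1+p_2)-m^*(p_3+p_4+p_5).$$

The proof is in Appendix A.

Disjointness of the windows is implicit in ZEF's partition of the data, and it cannot be dropped. For example, take squared error loss and noiseless piecewise constant data consisting of four zeros, four ones and four zeros. Let $n_1=n_2=3$, $\beta=1.4$, $a=0.07$ and $b=0.014$. Omitting the change in a window costs $1.5>\beta+a$, so the condition holds with every $p_i=0$. However, the fit with no change costs $8/3<2\beta$, so $\hat m\ne2$.

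## 3 Application to the change-in-slope problem

Let $x_t=f(t)+\xi_t$ with independent Gaussian errors of known variance, rescaled so that $\xi_t\sim\mathcal N(0,1)$. The function $f$ is continuous on $[0,T]$ and affine between $m^*\ge1$ integer changepoints. We fit continuous piecewise affine functions with integer changepoints under squared error loss.

Let $\Delta_j$ be the absolute change in slope at $\tau_j^*$, and let $\delta_j=\tau_j^*-\tau_{j-1}^*$. Their minima are $\Delta_T$ and $\delta_T$. We take $\tau_1^*\ge2$. This is needed for identifiability, since a change in slope at time 1 affects no observation.

Fix any $\epsilon>0$ and put
$$L=\log T,\qquad K=\Big(200+\frac{350\epsilon}{3}\Big)L,\qquad y=\frac{\epsilon L}{48m^*+24},\qquad n_j=\Big(\frac K{\Delta_j^2}\Big)^{1/3}.$$
We assume ZEF's signal condition
$$\delta_T^3\Delta_T^2\ge K, \tag{3.1}$$
which says that $n_j\le\delta_T$ for every $j$.

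Our regions come from a deterministic grid. The *grid points* are $1$ and
$$\tau_{j-1}^*+\lceil i\delta_j/200\rceil,\qquad 1\le i\le200,\quad 1\le j\le m^*+1 .$$
They include every true changepoint. A *gap* is an open interval between consecutive grid points that contains an integer. A gap in the $j$th segment has length between $2$ and $\lceil\delta_j/200\rceil$, and hence at most $\delta_j/100$. A *cell* is a grid point or a gap. There are $O(m^*)$ cells, and they partition the time points.

For an interval $I$, let $G(I)$ be the squared norm of the projection of $(\xi_t)_{t\in I}$ onto the affine functions of $t$. Set $G(\varnothing)=0$. The first proposition controls the noise.

**Proposition 3.1.** *There is $T_0(\epsilon)$ such that, for $T\ge T_0(\epsilon)$, the following hold together with probability at least $1-m^*e^{-y}$:*

(i) *$G(I)\le(2+\epsilon/2)L$ for every interval $I$;*

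(ii) *$G(I)\le6y$ whenever $I$ is an initial or final part of a gap;*

(iii) *$\sum_CG(C)\le\epsilon L/32$, where the sum is over cells.*

The second proposition is deterministic and gives the cost of fitting too few changes. Sums over $t$ are always restricted to $\{1,\dots,T\}$.

**Proposition 3.2.** *Assume (3.1). Let $g$ be any fit, let $h=g-f$, and let $1\le i\le j\le m^*$. Suppose that the changepoints of $g$ in $J=[\tau_i^*-n_i,\tau_j^*+n_j]$ are covered by $k$ sets, called holes, each of which is a single point or a gap. If $B$ is the union of the holes that are gaps, then*
$$\sum_{t\notin B}h(t)^2\ge(j-i+1-k)\frac K{66}.$$

For well separated changes this is the pigeonhole principle together with the standard cost $n_j^3\Delta_j^2/24$ of missing one kink (see, for example, Do, Do and McKinley, 2026, Lemma 3). Condition (3.1) also allows the windows of radius $n_j$ to overlap, a case that the partition in Section 2.2 does not reach. The weights in our proof are there to cover this case.

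**Theorem 3.1.** *Let $\beta=(2+\epsilon)\log T$ and assume (3.1). For $T\ge T_0(\epsilon)$, with probability at least $1-m^*T^{-\epsilon/(48m^*+24)}$,*
$$\hat m=m^*\qquad\text{and}\qquad\max_j|\hat\tau_j-\tau_j^*|^3\Delta_j^2\le\Big(200+\frac{350\epsilon}3\Big)\log T .$$

This contains Theorem 3.2 of ZEF. That theorem has the factor $33m^*/4+3$ in place of $m^*$, and also assumes $\Delta_T^2\ge(1600+2000\epsilon/3)T^{-2}\log T$. The proofs are in Appendix B.

Since $T_0$ does not depend on the signal, the probability tends to one whenever $m^*\log(m^*+1)=o(\log T)$. ZEF's Corollary 3.2 states the slightly wider range $m^*=o(\log T)$. That range follows from neither their probability bound nor ours, and we do not claim it.

## 4 Discussion

The computations in ZEF arise from projecting the noise onto continuous splines, where each new kink must be orthogonalised against the earlier ones. Dropping continuity can only increase the norm of this projection, and it splits the projection into separate terms of dimension at most two. The resulting bound is still sharp enough for the penalty $(2+\epsilon)\log T$.

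The numerical constants were chosen to recover ZEF's statement for every $\epsilon>0$, and are not optimised. We have not revisited their applications to changes in mean or to spikes.

## Appendix A: Proofs of Section 2

*Proof of Theorem 2.1.* By a union bound, with the stated probability none of the events in Condition 2.1 occurs in any region. Then $D_S(k)>a$ for $k\ne k_S^*$, and $D_S(k)>-b$ for all $k$.

Let $\hat k_S$ count the estimated changes in $S$. The optimal fit restricts to an admissible fit on each region, so (2.1) gives $\sum_SD_S(\hat k_S)\le0$. If $\hat k_S\ne k_S^*$ for some $S$, this sum would exceed $a-2m^*b>0$. Hence each window contains exactly one estimated change, and there are no others. ∎

## Appendix B: Proofs of Section 3

### B.1 Proof of Proposition 3.1

We use Lévy's inequality (Ledoux and Talagrand, 1991, Proposition 2.3). It states that if $U_n$ are the partial sums of independent symmetric random vectors, then, for any norm,
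$$\mathbb P\Big(\max_{n\le N}\|U_n\|>r\Big)\le2\,\mathbb P(\|U_N\|>r).$$

**Lemma B.1.** *For $T\ge2$, $\rho>1$ and $z>0$,*
$$\mathbb P\Big(\max_{n\le T}G([1,n])>z\Big)\le2\Big(1+\frac{4L}{\log\rho}\Big)e^{-z/(2\rho)} .$$
*By translation and reflection, the same bound holds for the intervals with any given left endpoint, or any given right endpoint.*

*Proof.* Since $G([1,1])\le G([1,2])$, we may take $n\ge2$. Put $v_t=(1,t)^\top$, $U_n=\sum_{t\le n}\xi_tv_t$ and $V_n=\sum_{t\le n}v_tv_t^\top$. Then
$$G([1,n])=U_n^\top V_n^{-1}U_n,\qquad \det V_n=\frac{n^2(n^2-1)}{12}\in[1,T^4].$$
Group the values of $n$ according to $\lfloor\log_\rho\det V_n\rfloor$. There are at most $1+4L/\log\rho$ groups.

Let $n$ belong to a group whose largest element is $N$. The eigenvalues of $V_n^{-1}V_N$ are at least 1 and have product at most $\rho$, so each is at most $\rho$. Hence $G([1,n])\le\rho\,U_n^\top V_N^{-1}U_n$. Also $U_N^\top V_N^{-1}U_N\sim\chi_2^2$. By Lévy's inequality, the maximum of $G([1,n])$ over the group exceeds $z$ with probability at most
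$$2\,\mathbb P(\chi_2^2>z/\rho)=2e^{-z/(2\rho)}.$$
Summing over the groups proves the lemma. ∎

*Proof of Proposition 3.1.* We may assume $m^*<e^y$, since otherwise there is nothing to prove. Then
$$\epsilon L\le72m^*y\le72ye^y .$$
So $y\to\infty$ as $T\to\infty$, and $m^*\le\epsilon L/(48y)=o(L)$. These estimates and those below are uniform over signals for fixed $\epsilon$.

For (i), apply Lemma B.1 at all $T$ left endpoints, with $\rho=(1+\epsilon/4)/(1+\epsilon/5)$. The failure probability is $O(LT^{-\epsilon/5})$.

For (ii), apply it at both ends of every gap, with $\rho=6/5$. The failure probability is $O(m^*Le^{-5y/2})=O(m^*ye^{-3y/2})$.

For (iii), the sum is $\chi_d^2$ with $d=O(m^*)=o(L)$. Since $\mathbb E\exp(12\chi_d^2/25)=5^d$, Markov's inequality bounds the failure probability by $5^dT^{-3\epsilon/200}=o(T^{-\epsilon/72})$.

As $e^{-y}\ge T^{-\epsilon/72}$, all three probabilities are $o(m^*e^{-y})$. ∎

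### B.2 Proof of Proposition 3.2

Assume $k<j-i+1$, since otherwise the claim is trivial. The function $h$ is affine between consecutive integers, so convexity gives $\int_t^{t+1}h^2\le\{h(t)^2+h(t+1)^2\}/2$. Gaps are open and have integer endpoints, and therefore
$$\sum_{t\notin B}h(t)^2\ge\int_{[1,T]\setminus B}h^2 . \tag{B.1}$$
We also use the fact that an affine function of slope $q$ has squared integral at least $q^2\ell^3/12$ on an interval of length $\ell$.

**Sharing out the error.** The points $\tau_i^*,\dots,\tau_j^*$ cut $J$ into two outer *stretches* and $j-i$ inner ones. Each cut point belongs to the stretch on its left. The function $f$ is affine on each stretch, and each hole meets at most one stretch.

Each cut point $\tau_l^*$ has a left and a right *side*. For a side, let $s$ be the corresponding one-sided slope of $h$ at $\tau_l^*$, divided by $\Delta_l$. Put $c=0.99^3K/32$. We give each side a weight $w\in[0,1]$ and its own share of (B.1), of size at least $cws^2$.

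(a) *The stretch meets no hole.* Each side in it takes $w=1$ and half the integral over the stretch. The stretch has length at least $n_l$, so this share is at least $Ks^2/24$.

(b) *The stretch is inner and meets exactly one hole.* Removing the hole leaves intervals of lengths $u\ell$ and $v\ell$, where $u+v=1$ and $\ell\ge0.99\delta_T$. Each side takes the integral over the interval next to it. For the interval of length $u\ell$, this is at least $c(8u^3/3)s^2$. We use the weights $\min(1,8u^3/3)$ and $\min(1,8v^3/3)$.

(c) *Any other case.* The sides take $w=0$.

Case (a) needs an adjustment if the stretch begins to the left of 1, which forces $i=1$. Its side then takes $\frac12\sum_{t\le\tau_1^*}h(t)^2$. This amount is not used in bounding the integral over $[\tau_1^*,T]\setminus B$. Since $\tau_1^*\ge\max(2,n_1)$, it is at least
$$\frac{s^2\Delta_1^2\,\tau_1^*\{(\tau_1^*)^2-1\}}{24}\ge\frac{Ks^2}{32}.$$

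**The contribution of one true change.** Call $\phi(w)=(1-w)/(1+w)\in[0,1]$ the *loss* of a side. We claim that the two sides of each $\tau_l^*$ satisfy
$$ws^2+w's'^2\ge\tfrac12\{1-\phi(w)-\phi(w')\}. \tag{B.2}$$
This is trivial if a weight is zero. That includes the case where $g$ has a changepoint at $\tau_l^*$, because the left side then has weight zero.

Otherwise $|s-s'|=1$. By Cauchy–Schwarz, the left side of (B.2) is at least $H(w,w')=ww'/(w+w')$. The mixed partial derivative of $H$ is $2ww'/(w+w')^3\ge0$, so
$$H(w,w')\ge H(w,1)+H(1,w')-H(1,1).$$
The last expression equals the right side of (B.2).

**Counting the losses.** The total loss in a stretch is at most the number of holes meeting it. This is immediate in cases (a) and (c), and in case (b) when a weight equals 1.

In the rest of case (b), the weights are $w=8u^3/3$ and $w'=8v^3/3$. The inequality $\phi(w)+\phi(w')\le1$ is equivalent to $w+w'+3ww'\ge1$. With $r=4uv\in[0,1]$,
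$$w+w'+3ww'=\frac83-2r+\frac{r^3}3\ge1,$$
because this polynomial decreases on $[0,1]$ and equals 1 at $r=1$.

The total loss is therefore at most $k$. Summing (B.2) over $l=i,\dots,j$ gives
$$\sum_{t\notin B}h(t)^2\ge\frac c2(j-i+1-k),$$
and $c/2=0.99^3K/64>K/66$. ∎

### B.3 Proof of Theorem 3.1

Work on the event of Proposition 3.1, and let $h$ be the fitted function minus $f$. Inequality (2.1) reads
$$\sum_t\{h(t)^2-2\xi_th(t)\}+\beta(\hat m-m^*)\le0 . \tag{B.3}$$
If $h$ is affine on an interval $I$, then Cauchy–Schwarz gives, for every $\eta>0$,
$$\sum_{t\in I}\{h(t)^2-2\xi_th(t)\}\ge(1-\eta)\sum_{t\in I}h(t)^2-\frac{G(I)}\eta . \tag{B.4}$$

**The number of changes.** Let $k$ be the number of cells that contain an estimated change, and let $B$ be the union of the gaps among them. On each cell outside $B$, the function $h$ is affine, and we use (B.4) with $\eta=1/8$.

A gap containing $r\ge1$ estimated changes splits into an initial part, a final part and $r-1$ other intervals, with $h$ affine on each. On these we use (B.4) with $\eta=1$. Altogether there are at most $2k$ initial or final parts and exactly $\hat m-k$ other intervals.

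Substituting the bounds of Proposition 3.1 into (B.3) gives
$$\frac78\sum_{t\notin B}h(t)^2-\frac{\epsilon L}4-12ky-(\hat m-k)\Big(2+\frac\epsilon2\Big)L+\beta(\hat m-m^*)\le0 .$$
Since $12m^*y<\epsilon L/4$, it follows that
$$\frac78\sum_{t\notin B}h(t)^2+(\hat m-k)\frac{\epsilon L}2+(k-m^*)(\beta-12y)<\frac{\epsilon L}2 . \tag{B.5}$$

Suppose that $k<m^*$. Apply Proposition 3.2 to all the true changes, with the $k$ occupied cells as holes. The left side of (B.5) is then at least
$$(m^*-k)\Big(\frac{7K}{528}-\beta\Big).$$
This exceeds $\epsilon L/2$, because $7K/528>(2+3\epsilon/2)L$, and so contradicts (B.5).

Hence $k\ge m^*$. As $\hat m\ge k$ and $\beta-12y>\epsilon L/2$, inequality (B.5) now forces $\hat m=k=m^*$.

**The locations.** The time points are now partitioned into the cells outside $B$ and at most $2m^*$ initial or final parts of gaps. Use (B.4) with $\eta=1/2$ on all of these. Then (B.3) yields
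$$\sum_th(t)^2\le4\Big(\frac{\epsilon L}{32}+12m^*y\Big)<\frac{9\epsilon L}8<\frac K{66}. \tag{B.6}$$

If $\hat\tau_j>\tau_j^*+n_j$, then $[\tau_1^*-n_1,\tau_j^*+n_j]$ contains at most $j-1$ estimated changes. If $\hat\tau_j<\tau_j^*-n_j$, then $[\tau_j^*-n_j,\tau_{m^*}^*+n_{m^*}]$ contains at most $m^*-j$. In either case Proposition 3.2, with these single points as holes, gives $\sum_th(t)^2\ge K/66$. This contradicts (B.6).

Thus $|\hat\tau_j-\tau_j^*|\le n_j$ for every $j$, which is the required bound $|\hat\tau_j-\tau_j^*|^3\Delta_j^2\le K$. ∎
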